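# Analysis of Learned Representations for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

The domain adaptation bound of Ben-David, Blitzer, Crammer and Pereira controls the target error for one fixed representation. It does not say how to choose that representation, because its joint error term λ changes with the choice and cannot be measured without target labels. We show that when the candidates form a hierarchy, a single predictor trained without target labels satisfies a bound for all of them at once. Its target error is at most the minimum, over representations, of λ plus a divergence, up to terms that vanish with the sample sizes. There is no source error term, and both coefficients equal one, which is optimal. Hierarchies include the truncations of a linear projection and the exponentially many prunings of a cluster tree. We also prove a version with the classical divergence, and show that its coefficient is optimal as well.

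## 1 Introduction

Anyone who moves a tagger from news text to medical text must decide how much detail its features should keep. Coarse features make the two domains look alike, but may merge words that need different tags. Fine features keep those words apart, but may leave the tagger relying on distinctions that do not carry over. Ordinarily we would settle such a question on a labeled validation set. In domain adaptation we have none for the domain that matters.

Ben-David, Blitzer, Crammer and Pereira [3] gave this tradeoff a formal expression. In the form later given in [2], their theorem says that every classifier $h$ on a fixed representation $R$ satisfies

$$\epsilon_T(h)\le \epsilon_S(h)+\lambda_R+D_R. \tag{1}$$

Here $\lambda_R$ is the least sum of source and target errors of a single hypothesis, and $D_R=\frac12 d_{\mathcal H\Delta\mathcal H}$ is a divergence between the unlabeled distributions. (The statement in [3] has $d_{\mathcal H}$ in place of $D_R$. Its proof applies the distance to symmetric differences, so we read that term as $d_{\mathcal H\Delta\mathcal H}=2D_R$.)

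Later work generalized and localized the divergence [16, 20, 21]. The sharpest bound of this kind that we know is due to Stavropoulos [17]. For any randomized predictor $g$,

$$\epsilon_T(g)\le\lambda_R+V_R(g),\qquad V_R(g)=\sup_{h\in\mathcal H_R}\big[\Pr\nolimits_T(g\ne h)-\epsilon_S(h)\big]. \tag{2}$$

If $g$ is multiaccurate on the source, then $V_R(g)$ is at most the discrepancy of $g$ plus a small tolerance. This removes the source error from (1).

All of these results concern one representation. The authors of [3] proposed learning $R$ by minimizing the observable terms of their bound, and domain-adversarial training follows that proposal [10]. However, $\lambda_R$ can grow while the observable terms shrink [13, 22]. Uniform convergence over representations does not help, since the resulting bound still contains the unknown λ of whichever representation was chosen.

We prove bounds that contain the λ of the *best* representation. For any hierarchy and any tolerance $\tau$, one predictor $g$ satisfies

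$$\epsilon_T(g)\le\min_R\{\lambda_R+\Delta_R\}+\tau/2,$$

where $\Delta_R$ is the largest discrepancy of a soft vote over the hypotheses on $R$. The minimizing representation depends on the target labels, and the learner never needs to identify it. For a single representation this is no sharper than (2). The improvement is the minimum over $R$, which can be zero where (2), for a representation fixed in advance, is a constant.

Section 2 defines hierarchies, Section 3 proves the bounds, and Section 4 computes the predictor. Section 5 gives examples and lower bounds. Section 6 discusses related work and open questions, and Section 7 concludes.

## 2 Background and Problem Setup

The source $S$ and target $T$ are distributions on $\mathcal X\times\{-1,1\}$. Our upper bounds do not require a common labeling function, although all of our lower bound examples have one. We make the customary measurability assumptions.

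A predictor is a function $g:\mathcal X\to[-1,1]$, which outputs $+1$ with probability $(1+g(x))/2$. For a distribution $P$, write

$$\epsilon_P(g)=\tfrac12\mathrm E_P|g-y|,\qquad \mathrm{dis}_P(g,g')=\tfrac12\mathrm E_P|g-g'|.$$

If $h$ takes values $\pm1$, then $|g-h|=1-gh$, and $\mathrm{dis}_P(g,h)$ is the probability that the two predictions differ. The triangle inequality gives

$$\epsilon_T(g)\le\epsilon_T(h)+\mathrm{dis}_T(g,h). \tag{3}$$

As in [3], the learner receives an i.i.d. labeled source sample $L$ of size $m$, and i.i.d. unlabeled samples $U_S,U_T$ of size $m'$ each. We identify samples with their empirical distributions.

### 2.1 Hierarchies of representations

A *hierarchy* is a finite rooted tree. Each node $c$ carries a region $\mathcal X_c$ and a nonempty class $\mathcal H_c$ of functions $\mathcal X_c\to\{-1,1\}$, closed under negation. We require that:

1. The region of the root is $\mathcal X$, and the regions of a node's children partition its region.
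2. Restricting a function in $\mathcal H_c$ to the region of a child gives a function in the child's class.

A *representation* $R$ is a set of nodes that meets every root-to-leaf path exactly once. Its class $\mathcal H_R$ consists of all functions whose restriction to $\mathcal X_c$ lies in $\mathcal H_c$ for each $c\in R$. In the language of [3], $R$ maps an instance to its node together with the features used at that node. We set

$$\lambda_R=\inf_{h\in\mathcal H_R}[\epsilon_S(h)+\epsilon_T(h)],\qquad \mathrm{opt}_R=\inf_{h\in\mathcal H_R}\epsilon_S(h).$$

When the tree is a path we call it a *chain*, and its representations are levels $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$. For example, $\mathcal H_k$ may be the halfspaces on the first $k$ coordinates of a random projection, or of a structural correspondence projection [5]. A hierarchical clustering of words gives a branching tree, whose representations can be fine in one part of the vocabulary and coarse in another. The hierarchy is fixed before the samples are drawn, and may be built from separate data.

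To measure capacity, fix positive integers $d_R$ such that, for every $d$, the union of the $\mathcal H_R$ with $d_R\le d$ has VC-dimension at most $d$. For a chain, $d_R$ can be the VC-dimension of $\mathcal H_R$, whatever the number of levels.

For a full binary tree with node classes of VC-dimension at most $p$, we can take $d_R=O(p|R|)$. This follows from Sauer's lemma, since at most $4^k$ representations have at most $k$ nodes, and each has VC-dimension at most $pk$.

## 3 Generalization Bounds for Learned Representations

By (3), it is enough to find $g$ with $\mathrm{dis}_T(g,h)\le\epsilon_S(h)+\Delta_R+\tau/2$ for every $R$ and every $h\in\mathcal H_R$. These constraints involve no target labels. The difficulty is to show that they are compatible, since $\Delta_R$ does not compare the hypotheses on $R$ with those on finer representations.

### 3.1 Soft votes and domain divergence

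Fix $\tau\in(0,1]$ and let $\Phi$ be the Huber function

$$\Phi(u)=\begin{cases}u^2/(2\tau),&|u|\le\tau,\\ |u|-\tau/2,&|u|>\tau.\end{cases}$$

It is convex and 1-Lipschitz, and $|u|-\tau/2\le\Phi(u)\le u\Phi'(u)$. Its derivative is $u/\tau$ clipped to $[-1,1]$. A *soft vote* over a class is a predictor $\Phi'(f)$ with $f$ in the convex hull of the class. Define

$$\Delta_R=\sup_{g,h}\,[\mathrm{dis}_T(g,h)-\mathrm{dis}_S(g,h)],$$

where $g$ ranges over soft votes over $\mathcal H_R$ and $h$ ranges over $\mathcal H_R$. For fixed $g$, the supremum over $h$ is the discrepancy used in [17, 20]. Restricting $g$ to $\mathcal H_R$ gives $D_R$. Hence

$$0\le D_R\le\Delta_R\le \mathrm{TV}_R,$$

where $\mathrm{TV}_R=\frac12d_{L_1}$ is the total variation distance between the two induced feature distributions.

A hypothesis on $R$ can be chosen independently on each region. The same holds for a convex combination, because the convex hull of a product is the product of the convex hulls. Therefore

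$$\Delta_R=\sum_{c\in R}\Delta_c,\qquad \Delta_c=\tfrac12\sup_{f\in\mathrm{conv}\,\mathcal H_c,\ h\in\mathcal H_c}(\mathrm E_S-\mathrm E_T)\big[\mathbf 1_{\mathcal X_c}\Phi'(f)\,h\big]. \tag{4}$$

A *pair* is $(R,h)$ with $h\in\mathcal H_R$. A *partial mixture* $\mu$ puts weights $w_i\ge0$, of total $|\mu|\le1$, on finitely many pairs $(R_i,h_i)$. It is a *mixture* if $|\mu|=1$. We write

$$f_\mu=\sum_iw_ih_i,\qquad g_\mu=\Phi'(f_\mu),\qquad \Psi(f)=(\mathrm E_S-\mathrm E_T)\Phi(f).$$

For any numbers $a_R$, we write $a(\mu)=\sum_iw_ia_{R_i}$.

The function $\Phi(f_\mu)$ depends nonlinearly on all the representations in the mixture. The next lemma shows that its shift between domains is still bounded by their *average* divergence.

**Lemma 1.** *(a) Every partial mixture satisfies $\Psi(f_\mu)\le2\Delta(\mu)$.*

*(b) In a chain, suppose that $\mu$ uses only levels up to $k$, and that $\mu'$ is obtained by deleting some of its terms. Then $\Psi(f_\mu)-\Psi(f_{\mu'})\le2\Delta_k(|\mu|-|\mu'|)$.*

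**Proof:** Let $h\in\mathcal H_c$. Suppose that on $\mathcal X_c$ the function $f$ is a nonnegative combination of members of $\mathcal H_c$ with total weight at most $1-w$. Since $0\in\mathrm{conv}\,\mathcal H_c$, the restriction of $f+th$ lies in $\mathrm{conv}\,\mathcal H_c$ for $0\le t\le w$. Thus

$$\Psi(f+w\mathbf 1_{\mathcal X_c}h)-\Psi(f)=\int_0^w(\mathrm E_S-\mathrm E_T)\big[\mathbf 1_{\mathcal X_c}\Phi'(f+th)\,h\big]\,dt\le2w\Delta_c. \tag{5}$$

For (a), split $f_\mu$ into the pieces $w_i\mathbf 1_{\mathcal X_c}h_i$ with $c\in R_i$. Starting from zero, add the pieces in order of nondecreasing depth of $c$.

Consider the moment when piece $(i,c)$ is added. Any earlier piece that meets $\mathcal X_c$ belongs to $c$ or to an ancestor of $c$, so its hypothesis restricts to a member of $\mathcal H_c$. Each $R_j$ meets the path from the root to $c$ at most once, and $R_i$ meets it at $c$ itself. These earlier pieces therefore have total weight at most $1-w_i$, and (5) applies. Summing over the pieces and using (4) gives

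$$\Psi(f_\mu)\le2\sum_iw_i\sum_{c\in R_i}\Delta_c=2\Delta(\mu).$$

For (b), start from $f_{\mu'}$ and restore the deleted terms one at a time, applying (5) at level $k$. ∎

The lemma holds for any two distributions. In particular it holds for $U_S$ and $U_T$, and we mark quantities computed from these samples with a hat.

### 3.2 Bound on the target domain error

Given a labeled distribution $P$, an unlabeled distribution $Q$, and a price $p_R$ for each representation, consider the convex objective

$$J(\mu)=\mathrm E_Q\Phi(f_\mu)-\mathrm E_P[yf_\mu]+2p(\mu).$$

We need only an approximate optimality condition, which is proved in Section 4.

**Lemma 2.** *There is a mixture $\mu$ such that every pair $(R,h)$ satisfies*

$$\mathrm E_Q[g_\mu h]-\mathrm E_P[yh]+2p_R\ge J(\mu)-\tau/2. \tag{6}$$

**Theorem 1.** *For every hierarchy and every $\tau\in(0,1]$, there is a predictor $g$, depending only on $S$ and the unlabeled target distribution, such that*

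$$\epsilon_T(g)\le\min_R\{\lambda_R+\Delta_R\}+\tau/2.$$

**Proof:** Apply Lemma 2 with $P=S$, $Q=T$ and $p_R=\Delta_R$, and let $g=g_\mu$. By Lemma 1,

$$J(\mu)\ge\mathrm E_S[\Phi(f_\mu)-yf_\mu]\ge-\tau/2.$$

So every pair satisfies $\mathrm E_T[gh]\ge\mathrm E_S[yh]-2\Delta_R-\tau$. Equivalently,

$$\mathrm{dis}_T(g,h)\le\epsilon_S(h)+\Delta_R+\tau/2.$$

Now use (3) and take the infimum over pairs. ∎

For finite samples, we want each representation to pay only for its own capacity. Fix $\delta\in(0,1)$ and put

$$\rho_R=\sqrt{d_R}+\sqrt{\log(1/\delta)},\qquad \bar\rho(\mu)=\max\Big\{1,\sum_iw_i\sqrt{d_{R_i}}\Big\}+\sqrt{\log(1/\delta)}.$$

Deleting terms does not increase $\bar\rho$, and $\bar\rho(\mu)=\rho(\mu)$ for mixtures.

**Lemma 3.** *There is an absolute constant $C$ with the following property. With probability at least $1-\delta/3$ over an i.i.d. sample of size $n$, for all partial mixtures $\mu$ and all pairs $(R,h)$:*

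- *the sample means of $yf_\mu$ and $\Phi(f_\mu)$ are within $C\bar\rho(\mu)/\sqrt n$ of their expectations;*
- *the sample mean of $g_\mu h$ is within $C(\bar\rho(\mu)+\rho_R)/(\tau\sqrt n)$ of its expectation.*

**Proof:** Let $\mathrm{Rad}(\mathcal F)=\mathrm E\sup_{f\in\mathcal F}|\frac1n\sum_i\sigma_if(x_i)|$, with independent uniform signs $\sigma_i$. We use three standard facts [6, 15].

- A binary class of VC-dimension at most $d$ has $\mathrm{Rad}\le C_0\sqrt{d/n}$ on every sample.
- Composition with a $K$-Lipschitz map fixing zero multiplies $\mathrm{Rad}$ by at most $2K$.
- For a class bounded by 2, with probability $1-\delta'$ all deviations are at most $2\,\mathrm{Rad}+O(\sqrt{\log(2/\delta')/n})$.

Fix the sample, and let $Z_d$ be the supremum of $|\sum_i\sigma_ih(x_i)|$ over pairs with $d_R\le d$. The first fact and McDiarmid's inequality give

$$\Pr\big[Z_d>(C_0+t)\sqrt{nd}\big]\le e^{-t^2d/2}.$$

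Summing over $d\ge1$ shows that $M=\sup_dZ_d/\sqrt{nd}$ has expectation $O(1)$.

For each integer $j\ge1$, let $\mathcal F_j=\{f_\mu:\sum_iw_i\sqrt{d_{R_i}}\le j\}$. Every $f\in\mathcal F_j$ has $|\sum_i\sigma_if(x_i)|\le Mj\sqrt n$, so $\mathrm{Rad}(\mathcal F_j)=O(j/\sqrt n)$. The same bound holds for the classes $\{yf\}$ and $\{\Phi(f)\}$. Two uses of the second fact give the bound $O(j/(\tau\sqrt n))$ for $\{|\Phi'(f)-f'|:f,f'\in\mathcal F_j\}$.

Apply the third fact to these three classes, for every $j$, with $\delta'=2^{-j}\delta/9$. For the first claim, take the least $j\ge 1$ with $j\ge\sum_iw_i\sqrt{d_{R_i}}$. For the second, also require $j\ge\sqrt{d_R}$, and use $g_\mu h=1-|g_\mu-h|$. ∎

From now on $C$ is this constant. The *good event* is that Lemma 3 holds for all three samples, and it has probability at least $1-\delta$.

**Theorem 2.** *Let $\xi_R=C\rho_R\big(\frac1{\sqrt m}+\frac1{\tau\sqrt{m'}}\big)$. Let $g=g_\mu$ be given by Lemma 2 with $P=L$, $Q=U_T$ and $p_R=\hat\Delta_R+\xi_R$. With probability at least $1-\delta$,*

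$$\epsilon_T(g)\le\min_R\{\lambda_R+\hat\Delta_R+2\xi_R\}+\tau/2,$$

*and $|\hat\Delta_R-\Delta_R|\le2\xi_R$ for every $R$.*

**Proof:** Work on the good event. Lemma 1 for the samples, followed by Lemma 3, gives

$$
\begin{aligned}
J(\mu)&\ge\mathrm E_{U_S}\Phi(f_\mu)-\mathrm E_L[yf_\mu]+2\xi(\mu)\\
&\ge\mathrm E_S[\Phi(f_\mu)-yf_\mu]+\xi(\mu)\ \ge\ \xi(\mu)-\tau/2.
\end{aligned}
$$

The surplus $\xi(\mu)$ pays for the capacity of $g$. Indeed, by Lemma 3 and (6), every pair satisfies

$$
\begin{aligned}
\mathrm E_T[gh]&\ge\mathrm E_L[yh]-2p_R-\tau+\xi(\mu)-\frac{C(\rho(\mu)+\rho_R)}{\tau\sqrt{m'}}\\
&\ge\mathrm E_S[yh]-2p_R-\tau-\xi_R.
\end{aligned}
$$

Hence $\mathrm{dis}_T(g,h)\le\epsilon_S(h)+\hat\Delta_R+\frac32\xi_R+\tau/2$, and (3) gives the bound. The last claim follows from Lemma 3 for mixtures that use only $R$. ∎

Thus adding rich representations to a chain does not worsen the guarantee for the simple ones, even though $g$ may use the rich ones.

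### 3.3 A faster rate for chains

In Theorem 2 the labeled sample enters at the usual square-root rate, but balancing $\tau$ gives only a fourth-root rate in $m'$. For chains we can recover the square-root rate, up to a logarithm, at the cost of a factor $1+\eta$ on the divergence. We do so by finding prices that work without estimating the divergences.

**Theorem 3.** *For every chain, all $\eta,\tau\in(0,1]$ and $m'\ge2$, there is a learner whose expected target error is at most*

$$\min_k\Big\{\lambda_k+(1+\eta)\Delta_k+C'\rho_k\Big(\frac1{\sqrt m}+\frac{\log m'}{\eta\sqrt{m'}}\Big)\Big\}+\frac\tau2+\delta,$$

*where $C'$ is an absolute constant.*

**Proof:** To predict at a test point, the learner substitutes it for one point of $U_T$ and runs the procedure below. The procedure sees $U_T$ only through its empirical distribution. By exchangeability, the expected test error equals the expected average error on $U_T$.

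Put $\zeta(\mu)=2C\bar\rho(\mu)/\sqrt{m'}$. On the good event, $|\hat\Psi(f_\mu)-\Psi(f_\mu)|\le\zeta(\mu)$ for all partial mixtures. Let $N=\lceil\eta^{-1}\log m'\rceil$ and $t_j=(1+\eta)^j/\sqrt{m'}$, so that $t_N\ge1$.

We assign values $v_k$ to the levels in $N$ stages, starting from $k_0=0$. In stage $j$, let $k_j$ be the largest $k\ge k_{j-1}$ such that giving the value $t_j$ to levels $k_{j-1}+1,\dots,k$ makes

$$\hat\Psi(f_\mu)\le2v(\mu)+2j\zeta(\mu) \tag{7}$$

hold for all partial mixtures on levels up to $k$. Then make that assignment. The choice $k=k_{j-1}$ always qualifies.

On the good event, every $k>k_{j-1}$ with $\Delta_k\le t_j$ qualifies too. To see this, let $\mu'$ be the part of $\mu$ on levels up to $k_{j-1}$. By Lemma 1(b), and then (7) for the previous stage,

$$
\begin{aligned}
\hat\Psi(f_\mu)&\le\Psi(f_{\mu'})+2t_j(|\mu|-|\mu'|)+\zeta(\mu)\\
&\le\hat\Psi(f_{\mu'})+2t_j(|\mu|-|\mu'|)+2\zeta(\mu)\\
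&\le2v(\mu)+2j\zeta(\mu).
\end{aligned}
$$

Since $\Delta_k\le1$, every level receives a value, and $v_k\le(1+\eta)\Delta_k+2/\sqrt{m'}$. If some level receives no value, the learner predicts arbitrarily.

Now apply Lemma 2 with $P=L$, $Q=U_T$ and

$$p_k=v_k+\frac{2NC\rho_k}{\sqrt{m'}}+C\rho_k\Big(\frac1{\sqrt m}+\frac1{\sqrt{m'}}\Big).$$

On the good event, (7) and Lemma 3 give $J(\mu)\ge\mathrm E_S[\Phi(f_\mu)-yf_\mu]\ge-\tau/2$. By (6), every $h\in\mathcal H_k$ satisfies

$$\mathrm{dis}_{U_T}(g_\mu,h)\le\epsilon_L(h)+p_k+\tau/2.$$

Fix $k$ and $h$ in advance. Substitute the bound on $v_k$, add the error of $h$ on the unseen labels of $U_T$, and take expectations. The complement of the good event contributes at most $\delta$. Taking the infimum over $k$ and $h$ completes the proof. ∎

The sampling term here does not depend on $\tau$, so $\tau$ can be made negligible. In particular the learner competes with $\lambda_k+(1+\eta)\mathrm{TV}_k$ at the best level, although in general neither term can be estimated from its data.

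### 3.4 The classical divergence

For the divergence $D_R$, we can analyze the algorithm proposed in [3] directly. It outputs one representation and one deterministic hypothesis.

**Theorem 4.** *Let $\xi'_R=C\rho_R(1/\sqrt m+1/\sqrt{m'})$, and let the pair $(\hat R,\hat h)$ minimize $\epsilon_L(h)+\hat D_R+\xi'_R$. For every hierarchy, with probability at least $1-\delta$,*

$$\epsilon_T(\hat h)\le\min_R\ \min_{h\in\mathcal H_R}\big\{\epsilon_L(h)+\lambda_R+2\hat D_R+2\xi'_R\big\}.$$

**Proof:** As in (4), $\hat D_R=\sum_{c\in R}\hat D_c$, where

$$\hat D_c=\tfrac12\sup_{h,h'\in\mathcal H_c}(\mathrm E_{U_S}-\mathrm E_{U_T})[\mathbf 1_{\mathcal X_c}hh'].$$

Closure under negation makes each $\hat D_c$ nonnegative.

Given a pair $(R,h)$, form $R'$ by taking, on each root-to-leaf path, the deeper of the nodes of $R$ and $\hat R$. Then $R'$ is a representation contained in $R\cup\hat R$, and $\mathcal H_{R'}$ contains both $h$ and $\hat h$. Hence

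$$\mathrm{dis}_{U_T}(\hat h,h)-\mathrm{dis}_{U_S}(\hat h,h)\le\hat D_{R'}\le\hat D_R+\hat D_{\hat R}.$$

Apply Lemma 3 with $\tau=1$ to point masses, and use $\mathrm{dis}_S(\hat h,h)\le\epsilon_S(\hat h)+\epsilon_S(h)$. This gives

$$\mathrm{dis}_T(\hat h,h)\le\big[\epsilon_S(h)+\hat D_R+\xi'_R\big]+\big[\epsilon_L(\hat h)+\hat D_{\hat R}+\xi'_{\hat R}\big].$$

By minimality, the second bracket is at most its value at any other pair. The result follows from (3). ∎

Since $2D_R=d_{\mathcal H\Delta\mathcal H}$, the three main terms have the same coefficients as in Theorem 2 of [3]. The right-hand side is now minimized over the whole hierarchy.

## 4 Computing the Predictor

The mixture of Lemma 2 can be found by the Frank–Wolfe method [9].

**Proof of Lemma 2:** Let $\ell_\mu(R,h)$ be the left side of (6), and let $\bar\ell$ be its average under $\mu$. Since $u\Phi'(u)\ge\Phi(u)$, we have $\bar\ell\ge J(\mu)$.

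If a pair $(R,h)$ violates (6), multiply all weights by $1-\gamma$ and add weight $\gamma=\tau^2/8$ to that pair. The function $\Phi'$ is $(1/\tau)$-Lipschitz and $|h-f_\mu|\le2$. So the change in $J$ is at most

$$\gamma\big(\ell_\mu(R,h)-\bar\ell\big)+\frac{2\gamma^2}\tau\le-\frac{\gamma\tau}2+\frac{2\gamma^2}\tau=-\frac{\tau^3}{32}.$$

Start from a single pair for which $2p_R-\mathrm E_P[yh]$ is within 1 of its infimum. Because $0\le\Phi\le1$ on $[-1,1]$, the initial value of $J$ is within 2 of its infimum. The process therefore stops after at most $64/\tau^3$ updates. ∎

Finding the most violated constraint for a given representation is a weighted classification problem. Source points keep their labels, and target points receive the opposite of the current prediction.

For halfspaces such problems are NP-hard [4], and the prices also require optimizing over domain discriminators. We therefore make no polynomial-time claim. Any upper bound on $\hat\Delta_R$ may replace it in both the prices and the error bound of Theorem 2, with the same proof.

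## 5 Examples and Lower Bounds

In the lower bounds, the learner knows $S$ and the unlabeled target distribution exactly, and may output any predictor. A randomized learner is represented by its mean predictor. Each instance set is finite, so passing to a convergent subsequence extends the lower bounds to guarantees with vanishing remainder terms.

### 5.1 The gain over a fixed representation

Take a tree with clusters $A=\{a_1,a_2\}$ and $B=\{b_1,b_2\}$, four leaves, and constant classifiers at every node. In both domains, $a_1$ and $a_2$ have probability $1/4$ each and opposite labels. The remaining source mass is on $b_1$ and the remaining target mass is on $b_2$. Both are labeled $+1$.

Splitting only $A$ gives $\lambda_R=\Delta_R=0$, so Theorem 1 guarantees error at most $\tau/2$. If $A$ is not split, then $\lambda_R\ge1/2$. If both clusters are split, two hypotheses with zero source error differ on $b_2$, so $V_R(g)\ge1/4$ for every $g$.

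Now consider also the instance with the roles of $A$ and $B$ exchanged. For any representation fixed in advance, (2) is at least $1/4$ on one of the two instances. Theorem 1 gives $\tau/2$ on both.

### 5.2 The coefficients are optimal

**Proposition 1.** *Let $\alpha,\beta\ge0$, and consider learners for chains with two levels.*

*(a) A guarantee $\epsilon_T\le\min_k\{\alpha\lambda_k+\beta\Delta_k\}$ requires $\alpha\ge1$ and $\beta\ge1$.*

*(b) A guarantee $\epsilon_T\le\min_k\{\mathrm{opt}_k+\lambda_k+\beta D_k\}$ requires $\beta\ge2$.*

**Proof:** (a) Let $\mathcal X=\{a,b,b'\}$. Level 1 contains the constants, and level 2 contains all functions with $h(b)=h(b')$. The source puts mass $1-s$ on $a$, labeled $+1$, and mass $s$ on $b$, labeled $-1$. The target puts mass $1-t$ on $a$ and mass $t\ge s$ on $b'$. Then $\Delta_1=0$ and $\Delta_2\le t-s$.

If $b'$ is labeled $+1$, then $\lambda_1\le s$. If it is labeled $-1$, then $\lambda_2=0$. The errors of any predictor in these two cases sum to at least $t$, so

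$$t\le\alpha s+\beta(t-s).$$

Take $s=t>0$, and then $s=0<t$.

(b) Fix $r\ge2$ and $N=2r+1$. Level 1 consists of $\pm h_0,\dots,\pm h_N$, and level 2 adds $\pm h_*$. The two domains have disjoint supports.

All source labels are $+1$. The hypotheses $h_0,\dots,h_N$ err on disjoint sets, of mass $(r-1)t$ for $h_0$ and $(r+1)t$ for each of the others. Here $t>0$ is small enough that these masses total at most $1/2$. The hypothesis $h_*$ makes no source errors.

The target has a region of mass $2Nt$, outside which $h_0,\dots,h_N,h_*$ all equal $+1$. A point in the region is $(B,z)$, where $B$ is a uniform $r$-subset of $\{1,\dots,N\}$ and $z$ is an independent bit with mean $r/N$. In the region:

- $h_0=+1$;
- $h_i=-1$ exactly when $i\in B$, for $i\ge1$;
- $h_*=-1$ exactly when $z=1$.

For distinct $i,j\ge1$, the disagreements are as follows.

| Hypotheses | Source | Target |
|---|---|---|
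| $h_0,h_i$ | $2rt$ | $2rt$ |
| $h_i,h_j$ | $2(r+1)t$ | $2(r+1)t$ |
| $h_0,h_*$ | $(r-1)t$ | $2rt$ |
| $h_i,h_*$ | $(r+1)t$ | $4r(r+1)t/N$ |

Thus $D_1=0$ and $D_2=(r+1)t$.

If $h_i$ labels the target, the guarantee at level 1 requires $\mathrm{dis}_T(g,h_i)\le2rt$. The average of $h_1,\dots,h_N$ is strictly positive on the target support. So the average of these $N$ disagreements is minimized only by $g=1$, where it equals $2rt$. The learner must therefore output $g=1$ on the target support.

If $h_*$ labels the target, this predictor has error $2rt$, while $\mathrm{opt}_2=\lambda_2=0$. Hence $\beta\ge2r/(r+1)$ for every $r$. ∎

With $\alpha=\beta=1$, the example in (a) forces the learner to predict $-1$ at $b'$ with probability exactly $s/t$. So Theorem 1 needs both randomization and unlabeled target data. Part (b) shows that the coefficient of $D_R$ in (1) must double when the representation is not given.

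### 5.3 Comparison with shift multiaccuracy

One might hope to replace $\Delta_R$ in Theorem 1 by $V_R^*=\inf_gV_R(g)$, the best value in (2). This is impossible, even up to a constant factor. For chains we can determine the order of the tradeoff.

**Proposition 2.** *Let $\eta\in(0,1]$. Given any predictors $g_k$ for the levels of a chain, one of them can be selected without target labels so that*

$$\epsilon_T(g)\le\min_k\{(1+\eta)\lambda_k+(3+2/\eta)V_k(g_k)\}.$$

*Conversely, a guarantee $\epsilon_T\le\min_k\{(1+\eta)\lambda_k+\beta V_k^*\}$ requires $\beta\ge N/2$ for every odd $N$ with $3\le N\le1/\eta$.*

**Proof:** Write $V_k=V_k(g_k)$, which is nonnegative by closure under negation. Let $t=\min_k\{\eta\,\mathrm{opt}_k+V_k\}$ be attained at level $j$. Let $l\ge j$ be the largest level with $V_l\le t$, and select $g=g_l$.

Take $h\in\mathcal H_k$. If $k\le l$, then

$$\mathrm{dis}_T(g,h)\le\epsilon_S(h)+t\le\epsilon_S(h)+\eta\lambda_k+V_k.$$

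If $k>l$, then $V_k>t\ge\max\{V_l,\eta\,\mathrm{opt}_j\}$. For every $h'\in\mathcal H_j$,

$$
\begin{aligned}
\mathrm{dis}_T(g,h)&\le\mathrm{dis}_T(g_l,h')+\mathrm{dis}_T(h',g_k)+\mathrm{dis}_T(g_k,h)\\
&\le\epsilon_S(h)+2\epsilon_S(h')+3V_k.
\end{aligned}
$$

The infimum over $h'$ is at most $\epsilon_S(h)+(3+2/\eta)V_k$. In both cases, (3) gives the first claim.

For the converse, write $N=2r+1$. Level 1 is $\{\pm h_1,\dots,\pm h_N\}$, and level 2 adds $\pm h_*$. On the source, all $h_i$ err on the same set of mass $r/N$, and $h_*$ never errs. The target is uniform on the $r$-subsets $B$ of $\{1,\dots,N\}$, disjoint from the source support. There $h_*=-1$, and $h_i(B)=-1$ exactly when $i\in B$. The predictors $1$ and $h_*$ show that $V_1^*=0$ and $V_2^*\le1/N$.

If $h_i$ labels the target, the guarantee gives

$$\mathrm{dis}_T(g,h_i)\le(1+\eta)r/N\le1/2.$$

The $h_i$ average to $1/N$ at every target point, so $\mathrm E_Tg\ge0$. If $h_*$ labels the target, the error is then at least $1/2$, while $\lambda_2=0$. Hence $\beta/N\ge1/2$. ∎

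### 5.4 Representations without a hierarchy

Some relation among the representations is necessary. The following example is of the kind studied in [13, 22]. Let $\mathcal X=\{-1,1\}^2$, and let the two representations be the two coordinates. The source is uniform on $\{x_1=x_2\}$ with label $x_1$, and the target is uniform on $\{x_1=-x_2\}$.

Both representations have zero divergence. The labeling functions $x_1$ and $x_2$ agree on the source, and each gives $\lambda_R=0$ for one representation. They disagree everywhere on the target, so every learner has error at least $1/2$ for one of them. No analogue of Theorem 1 can therefore hold for the family of all linear projections.

## 6 Discussion and Future Work

The closest work on choosing a model is that of Zellinger et al. [19]. They use a Lepski-type balancing principle to select a regularization parameter, under assumptions on how the terms of (1) vary with it. The selection rule of Proposition 2 is in the same spirit. Chuang, Torralba and Jegelka [7] study how the complexity of the representation affects target error. Hanneke, Kpotufe and Mahdaviyeh [11] study nested classes with transfer exponents and labeled target data, and find limits to adaptivity in that setting. We know of no earlier bound that competes with the best representation, with coefficient one on λ, without target labels.

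Several of our tools come from earlier work. The removal of the source error by a randomized predictor is due to Stavropoulos [17], and builds on the clipped combinations of [18]. Our objective is a smoothed relative of the one used by Balsubramani and Freund [1] to combine classifiers on unlabeled data, given constraints on their errors. Charging a mixture for the average capacity of its members appears in [8]. Placing the test point in the sample goes back to [12], and transductive prediction is used under distribution shift in [14].

The new ingredients are Lemma 1, the staged pricing in Theorem 3, and the lower bounds of Propositions 1 and 2. Lemma 1 is what makes constraints from different representations simultaneously feasible on the target.

Our results leave some questions open. The divergence $\Delta_R$ can exceed $D_R$, so neither of Theorems 2 and 4 implies the other. We do not know whether the rate of Theorem 3 holds with $\eta=0$, or for branching trees. We have also not tested the predictor on data, where the exact optimization steps would need approximations.

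## 7 Conclusions

We have extended the domain adaptation bound of [3] from a fixed representation to the best representation in a hierarchy. Although the learner cannot measure the joint error of any candidate, one predictor achieves the smallest sum of joint error and divergence among them, up to sampling terms and an arbitrarily small tolerance. With the classical divergence, minimizing the observable terms of the bound costs a factor of two on the divergence, and no learner can avoid that factor.

## References

[1] A. Balsubramani and Y. Freund. Optimally combining classifiers using unlabeled data. In *COLT*, 2015.

[2] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. Wortman Vaughan. A theory of learning from different domains. *Machine Learning*, 79:151–175, 2010.

[3] S. Ben-David, J. Blitzer, K. Crammer, and F. Pereira. Analysis of representations for domain adaptation. In *NIPS*, 2006.

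[4] S. Ben-David, N. Eiron, and P. Long. On the difficulty of approximately maximizing agreements. *Journal of Computer and System Sciences*, 66:496–514, 2003.

[5] J. Blitzer, R. McDonald, and F. Pereira. Domain adaptation with structural correspondence learning. In *EMNLP*, 2006.

[6] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

[7] C.-Y. Chuang, A. Torralba, and S. Jegelka. Estimating generalization under distribution shifts via domain-invariant representations. In *ICML*, 2020.

[8] C. Cortes, M. Mohri, and U. Syed. Deep boosting. In *ICML*, 2014.

[9] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.

[10] Y. Ganin et al. Domain-adversarial training of neural networks. *Journal of Machine Learning Research*, 17, 2016.

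[11] S. Hanneke, S. Kpotufe, and Y. Mahdaviyeh. Limits of model selection under transfer learning. In *COLT*, 2023.

[12] D. Haussler, N. Littlestone, and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115:248–292, 1994.

[13] F. Johansson, D. Sontag, and R. Ranganath. Support and invertibility in domain-invariant representations. In *AISTATS*, 2019.

[14] A. Kalai and V. Kanade. Towards optimally abstaining from prediction with OOD test examples. In *NeurIPS*, 2021.

[15] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[16] Y. Mansour, M. Mohri, and A. Rostamizadeh. Domain adaptation: learning bounds and algorithms. In *COLT*, 2009.

[17] K. Stavropoulos. Multiaccuracy as an error benchmark for learning with distribution shift. arXiv:2611.19701, 2026.

[18] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*, 2009.

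[19] W. Zellinger et al. The balancing principle for parameter choice in distance-regularized domain adaptation. In *NeurIPS*, 2021.

[20] Y. Zhang, T. Liu, M. Long, and M. Jordan. Bridging theory and algorithm for domain adaptation. In *ICML*, 2019.

[21] Y. Zhang, M. Long, J. Wang, and M. Jordan. On localized discrepancy for domain adaptation. arXiv:2008.06242, 2020.

[22] H. Zhao, R. Tachet des Combes, K. Zhang, and G. Gordon. On learning invariant representations for domain adaptation. In *ICML*, 2019.
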